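\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cq}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Beating the Schmidt--Beck rate for discontinuous integrands using the median-of-means}
\author{Claude}
\date{Autonomous unpublished manuscript}
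\maketitle

\begin{abstract}
Let $f$ on $[0,1]^s$ have $r\ge2$ continuous derivatives, apart from a jump across an unknown $C^r$ hypersurface. Every linear rule with $n$ nodes has worst case root mean squared error of order at least $n^{-1/2-1/(2s)}$ for such integrands. We show that the typical error is not subject to this limit. For every $s\ge2$ we construct $n$ individually uniform points whose plain average has error $O(n^{-\beta})$, with any prescribed probability below one, for an exponent $\beta>1/2+1/(2s)$. The median of $O(\log n)$ replicates has this rate in root mean square. In the plane $\beta=1-1/(2r+2)$, which no nonadaptive algorithm can improve. A sum of local medians attains the optimal nonadaptive rate in every dimension. We also obtain a sequence for which almost every ball has counting error $O(\log(n)^{s+\epsilon})$. The proofs use constructions from the theory of Kakeya and Nikodym sets.
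\end{abstract}

\section{Introduction}

This paper concerns the median-of-means for integrands that jump across a curved surface. Let $f=g_0+g_1\one\{\phi>0\}$ on $[0,1]^s$ for $s\ge2$, where $g_0$, $g_1$ and $\phi$ have $r\ge2$ continuous derivatives. We may evaluate $f$, but we are not told where the jump is. We construct random points $x_0,\dots,x_{n-1}$, each uniform on the cube, and estimate $\mu=\int_{[0,1]^s}f(x)\rd x$ by $\hat\mu=n^{-1}\sum_if(x_i)$. By a bound of \citet{beck}, sharpening \citet{schmidt}, every estimate of this form has worst case root mean squared error (RMSE) of order at least $n^{-1/2-1/(2s)}$. Our $\hat\mu$ is nevertheless within $O(n^{-\beta})$ of $\mu$ with high probability, where
\begin{equation}\label{eq:beta}
\beta=\frac{as}{2a(s-1)+2}>\frac12+\frac1{2s},\qquad a=2r+s-1.
\end{equation}
A median of independent replicates removes the remaining outcomes. In the plane, the familiar rate $n^{-3/4}$ becomes $n^{-5/6}$ for $r=2$ and approaches $n^{-1}$ as $r$ grows, and these rates are optimal. In general $\beta\to1/2+1/(2s-2)$, so the problem behaves as if it had one dimension fewer.

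The main tool comes from the Kakeya problem. We sample on pieces of widely spaced hyperplanes. That is very accurate unless one of the pieces has a direction tangent to the jump. The expected number of tangencies is not small. However, if the directions are scrambled as in the random Kakeya sets of \citet{bk}, then tangencies occur in large clusters, and most outcomes have none.

Our starting point is \citet{po23}. They found that the $n^{-3/2}$ RMSE of a linearly scrambled net is caused by rare scrambles, and that the median converges much faster for smooth integrands. Median rules in randomized quasi-Monte Carlo (RQMC) have been developed further by \citet{gl}, \citet{po24}, \citet{gsm} and \citet{pan}. In that work the median attains, without tuning, rates that a suitably designed linear rule can also attain; see for instance \citet{dick}. Here it attains a rate in RMSE that no linear rule has.

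Discontinuous integrands are common in graphics and finance, and they arise in walk on spheres \citep{hoowen}. \citet{hewang} bound the RMSE of scrambled nets for them. The rate $n^{-1/2-1/(2s)}$ is attained by stratified sampling \citep{mitchell} and by sampling along a space-filling curve \citep{heowen}. Preintegration \citep{gkls} can be faster, but it requires one to locate the jump along a direction that is never tangent to it. \citet{gks} describe the singularities that tangencies produce.

The closest earlier results that we know are for flat boundaries. \citet{bc} and \citet{ct} show that the discrepancy of a lattice with respect to half-spaces is polylogarithmic in $L^1$, although it is polynomial in $L^2$. A hyperplane has a single normal, which usually avoids the bad directions of the lattice. A sphere has normals in all directions, and we know of no earlier linear rule that improves the exponent for a typical ball. We show that in every dimension there is a sequence for which almost every ball has counting error $O(\log(n)^{s+\epsilon})$. Apart from $\epsilon$, this is the classical order for axis-parallel boxes.

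The rest of the paper is arranged this way. Section~\ref{sec:notation} defines the integrands and the sampling rule. Section~\ref{sec:bottleneck} explains why tangency is the bottleneck, and Theorem~\ref{thm:notangent} there bounds the error when no tangency occurs. Section~\ref{sec:median} has the main result, Theorem~\ref{thm:main}. It also treats a sum of local medians and gives a matching lower bound. Section~\ref{sec:corners} allows edges and corners, and Section~\ref{sec:balls} treats balls. The longer proofs are in the appendices.

Some limitations should be kept in mind. The results are asymptotic for fixed $s$, the constants in our proofs are very large, and we report no numerical experiments. The spacing of the hyperplanes is chosen using $r$. Optimality always refers to nonadaptive algorithms, which choose their nodes before seeing any values of $f$. For $s\ge3$ we do not know whether \eqref{eq:beta} is the best exponent that a single linear rule can have in probability.

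\section{Notation and background}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm, $\sph$ for the unit sphere in $\real^s$, and $\hat g(\xi)=\int g(y)e^{-2\pi i\xi\cdot y}\rd y$. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise they depend only on $s$, $r$ and the parameters $A$ and $L$ below. We write $C_0$ for such a constant when it does not depend on $L$.

For an integer $r\ge2$ and $A\ge1$, let $\cf_r(A)$ be the set of functions $f=g_0+g_1\one\{\phi>0\}$ where $g_0,g_1,\phi\in C^r([0,1]^s)$ have all partial derivatives of orders $0$ to $r$ bounded by $A$, and
\begin{equation}\label{eq:regular}
|\phi(x)|+\max_{j:\,0<x_j<1}|\partial_j\phi(x)|\ge\frac1A\quad\text{for all }x\in[0,1]^s.
\end{equation}
An empty maximum is zero. Condition~\eqref{eq:regular} says that the jump surface is regular and meets the faces of the cube transversally. We assume nothing about convexity, monotonicity or periodicity. If $\phi\in C^\infty$, then by Sard's theorem almost every level set of $\phi$ qualifies for some $A$.

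A change of variables removes the faces of the cube from the analysis. Fix $\psi\in C^\infty(\real)$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(0,1)$. Put $\Psi(y)=(\psi(y_1),\dots,\psi(y_s))$ and $J(y)=\prod_j\psi'(y_j)$. If $y$ has density $J$ then $\Psi(y)$ is uniform on the cube. On $\real^s$ we define
$$F=f\circ\Psi=G_0+G_1\one\{\Phi>0\},\qquad G_i=g_i\circ\Psi,\quad\Phi=\phi\circ\Psi.$$

\begin{lemma}\label{lem:change}
There is $B=B(s,r,A)$ such that the derivatives of $G_0$, $G_1$ and $\Phi$ of orders $0$ to $r$ are bounded by $B$, and $|\Phi|+|\nabla\Phi|\ge1/B$ on $\real^s$.
\end{lemma}
\begin{proof}
The upper bounds follow from the chain rule. Let $x=\Psi(y)$ and $\delta=1/(4sA^2)$. Round to $0$ or $1$ every coordinate of $x$ outside $[\delta,1-\delta]$. This changes $\phi$ and each $\partial_j\phi$ by at most $1/(4A)$. Applying~\eqref{eq:regular} at the rounded point gives
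$$|\phi(x)|+\max_{j:\,\delta\le x_j\le1-\delta}|\partial_j\phi(x)|\ge\frac1{2A}.$$
For the indices $j$ in this maximum, $\psi'(y_j)$ is bounded below in terms of $\delta$.
\end{proof}

The sampling rule has three stages. In the first we localize. Fix an integer $L\ge2$ and let $\theta=L^{-L}$. A cube of level $\ell$ is one of the cubes of side $L^{-\ell}$ that tile $[0,1)^s$. A \emph{patch} $Q$ is a cube of level $L$, and $Q^*$ is the closed concentric cube of side $3\theta$. Fix smooth functions $\chi_Q\ge0$ supported in $Q^*$, with $\sum_Q\chi_Q=J$ and $m_Q=\int\chi_Q>0$. Then $\mu=\sum_Q\mu_Q$ for $\mu_Q=\int\chi_QF$.

In the second stage we replace the density $\chi_Q/m_Q$ by a distribution on parallel flats. Fix a codimension $q\in\{1,\dots,s-1\}$, put $d=s-q$, and fix a frequency $W\ge1$. Each patch gets a random $q\times s$ matrix $\Xi_Q$ such that
\begin{equation}\label{eq:xi}
\begin{gathered}
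W|j|\le|\Xi_Q^\tran j|\le C_0W|j|\quad\text{for }j\in\real^q,\\
\Xi_Q^\tran j\text{ has density at most }C_0(W|j|)^{-s}\quad\text{for }j\in\ints^q\setminus\{0\}.
\end{gathered}
\end{equation}
Matrices for different patches may be dependent. Independently of them, draw $Y_Q$ from the density $\chi_Q/m_Q$ and let $U_Q=\Xi_QY_Q\bmod1$. The \emph{comb} of $Q$ is $\{y\mid\Xi_Qy\in U_Q+\ints^q\}$. It consists of parallel $d$-dimensional flats about $1/W$ apart.

For bounded measurable $g$ of compact support, let
$$\Pi_Qg(u)=\det(\Xi_Q\Xi_Q^\tran)^{-1/2}\sum_{j\in\ints^q}\int_{\Xi_Qy=u+j}g(y)\rd y,$$
where the integrals use $d$-dimensional volume. By Fubini's theorem,
\begin{equation}\label{eq:coef}
\int_{[0,1)^q}\Pi_Qg(u)e^{-2\pi ij\cdot u}\rd u=\hat g(\Xi_Q^\tran j),\qquad j\in\ints^q.
\end{equation}
Given $\Xi_Q$, the density of $U_Q$ is $\Pi_Q\chi_Q/m_Q$. The conditional distribution $\sigma_Q$ of $Y_Q$ given $\Xi_Q$ and $U_Q$ is
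\begin{equation}\label{eq:sigma}
\int g\rd\sigma_Q=\frac{\Pi_Q(\chi_Qg)(U_Q)}{\Pi_Q\chi_Q(U_Q)}.
\end{equation}

In the third stage we run a one dimensional stratified sample through the combs, using a space-filling order as in \citet{heowen}. For a nonempty set $\cq$ of patches, let $m=\sum_{Q\in\cq}m_Q$ and $\sigma=m^{-1}\sum_{Q\in\cq}m_Q\sigma_Q$. In each flat of the comb of $Q\in\cq$ that meets $Q^*$, take a $d$-dimensional cube of side $3\sqrt s\,\theta$ containing the intersection. Parametrize this cube by $[0,1)$, dealing the binary digits of the parameter to the $d$ coordinates in turn. That map preserves normalized volume, and it sends the dyadic intervals of length $2^{-\ell d}$ into the $2^{\ell d}$ closed dyadic subcubes of generation $\ell$.

Placing the parameter intervals end to end gives a map $Z$ from one interval into $\real^s$, and $\sigma$ is the image under $Z$ of a probability density $w$. Let $\gamma$ be the quantile function of $w$ followed by $Z$. Then $\gamma(t)\sim\sigma$ when $t$ is uniform on $[0,1)$. Let $t_0,\dots,t_{n-1}$ be independent uniform points from the intervals $[i/n,(i+1)/n)$, listed in random order, and put
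\begin{equation}\label{eq:rule}
x_i=\Psi(\gamma(t_i)),\qquad\hat\mu_\cq=\frac mn\sum_{i=0}^{n-1}f(x_i).
\end{equation}
We write $\hat\mu$ when $\cq$ contains every patch. In that case $m=1$ and the mean of the random measure $\sigma$ has density $J$. Therefore each $x_i$ is uniform on the cube, and $\hat\mu$ is an equally weighted unbiased estimate for every integrable $f$.

\section{Tangency as the bottleneck}\label{sec:bottleneck}

We first record the limit on mean squared error. It is the bound of \citet{beck}, adapted to our class. It allows arbitrary weights, so it covers any average of RQMC replicates.

\begin{theorem}\label{thm:barrier}
There are $A_0$ and $c>0$, depending only on $s$ and $r$, such that for $A\ge A_0$ and any random nodes $x_i$ and real weights $w_i$ that do not depend on $f$,
$$\sup_{f\in\cf_r(A)}\e\biggl(\Bigl(\sum_{i=0}^{n-1}w_if(x_i)-\mu\Bigr)^2\biggr)\ge c\,n^{-1-1/s}.$$
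\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

An informal calculation shows where this rate comes from. Let $f$ be the indicator of a disc, and put $n/W$ equally spaced points on each of $W$ equally spaced horizontal lines. Each line miscounts by about one point, and with independent offsets these mistakes contribute an error of order $\sqrt W/n$. A second error arises because we integrate the chord length by a rule with $W$ nodes. The chord length has a square root singularity where the lines are tangent to the circle, so this error is of order $W^{-3/2}$. The best choice is $W=\sqrt n$, which gives $n^{-3/4}$.

Now multiply $f$ by a smooth function that vanishes near the two points of tangency. The integral along a line becomes a smooth function of the line's position, and the second error falls faster than any power of $W$. A few densely sampled lines then give an error near $1/n$. This is the reason for the functions $\chi_Q$: they let each patch have its own direction without creating new singularities.

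To make this precise, call $Q$ \emph{cut} if $\Phi$ has a zero in $Q^*$. For each cut patch fix such a zero $y_Q$ and let $\nu_Q=\nabla\Phi(y_Q)/|\nabla\Phi(y_Q)|$. It is convenient to flatten $\Phi$ away from $Q^*$. Let $\Lambda_Q(y)=\nabla\Phi(y_Q)\cdot(y-y_Q)$, let $\zeta_Q$ be a fixed smooth cutoff, translated and scaled by $\theta$ so that it equals $1$ on $Q^*$, and put
$$\Phi_Q=\Lambda_Q+\zeta_Q(\Phi-\Lambda_Q).$$
Then $\Phi_Q=\Phi$ on $Q^*$, and Taylor's theorem gives $|\nabla\Phi_Q-\nabla\Phi(y_Q)|\le C_0\theta$ on $\real^s$. Because $|\nabla\Phi(y_Q)|\ge1/B$, there is $D=D(s,r,A)$ such that
\begin{equation}\label{eq:transversal}
v\in\sph\text{ and }v\cdot\nu_Q\ge D\theta/2\quad\Longrightarrow\quad v\cdot\nabla\Phi_Q\ge\theta\text{ on }\real^s.
\end{equation}
For an uncut patch we let $\Phi_Q$ be the constant sign of $\Phi$ on $Q^*$.

A patch is \emph{bad} if it is cut and $\nu_Q$ is within distance $D\theta$ of the row space of $\Xi_Q$. In a bad patch the flats are nearly tangent to the jump.

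\begin{theorem}\label{thm:notangent}
Let $f\in\cf_r(A)$, assume~\eqref{eq:xi} and $1\le W^q\le n$, and let $H$ be the event that no patch in $\cq$ is bad. Then, with $a=2r+s-1$,
$$\e\biggl(\Bigl(\hat\mu_\cq-\sum_{Q\in\cq}\mu_Q\Bigr)^2\one\{H\}\biggr)\le C\biggl(W^{-a}+\frac1n\Bigl(\frac{W^q}n\Bigr)^{1/d}\biggr).$$
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:notangent}.
\end{proof}

\section{Convergence rate of the median}\label{sec:median}

Take $q=1$, so that the flats are hyperplanes. Roughly $\theta^{-(s-1)}$ patches are cut, and a random direction makes a cut patch bad with probability roughly $\theta^{s-1}$. A union bound is therefore of no use, however small $\theta$ is. We instead make the bad events strongly dependent.

For each cube $R$ of level $1,\dots,L$, draw a digit vector $b(R)$ uniformly from $\{0,\dots,L-1\}^{s-1}$. For each patch draw $V_Q$ uniformly from $[0,1)^{s-1}$ and $T_Q$ uniformly from $[1,2]$. All these draws are independent. Writing $Q_\ell$ for the cube of level $\ell$ containing $Q$, let
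\begin{equation}\label{eq:scramble}
u_Q=\sum_{\ell=1}^LL^{-\ell}b(Q_\ell)+\theta V_Q,\qquad\Xi_Q=WT_Q\,(u_Q,1).
\end{equation}
Patches that share $\ell$ digits of position share $\ell$ digits of slope. This is a random sticky map in the sense of \citet{bk}. Each $u_Q$ is uniform on $[0,1)^{s-1}$, and $(T,u)\mapsto T(u,1)$ is injective with Jacobian of modulus $T^{s-1}\ge1$. Hence~\eqref{eq:xi} holds.

\begin{lemma}\label{lem:kakeya}
Under~\eqref{eq:scramble}, for every $f\in\cf_r(A)$,
$$\Pr(\text{some patch is bad})\le C_0/L.$$
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:kakeya}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $s\ge2$ and $r\ge2$, and let $a$ and $\beta$ be as in~\eqref{eq:beta}. Construct $\hat\mu$ from~\eqref{eq:rule} and~\eqref{eq:scramble} with $W=n^{s/(a(s-1)+1)}$. Then for all $n\ge1$, $\lambda>0$ and $f\in\cf_r(A)$,
\begin{equation}\label{eq:main}
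\Pr\bigl(|\hat\mu-\mu|>\lambda n^{-\beta}\bigr)\le\frac{C_0}L+\frac C{\lambda^2},
\end{equation}
where $C_0=C_0(s,r,A)$ and $C=C(s,r,A,L)$. Moreover $\beta>1/2+1/(2s)$.
\end{theorem}
\begin{proof}
We have $1\le W\le n$ and
$$W^{-a}=\frac1n\Bigl(\frac Wn\Bigr)^{1/(s-1)}=n^{-2\beta}.$$
By Theorem~\ref{thm:notangent} and Markov's inequality, the probability that $H$ holds and the error exceeds $\lambda n^{-\beta}$ is at most $C/\lambda^2$. Lemma~\ref{lem:kakeya} bounds the probability that $H$ fails. Finally, $\beta>(s+1)/(2s)$ is equivalent to $a>s+1$, which holds because $r>1$.
\end{proof}

By choosing first $L$ and then $\lambda$, we can make the right side of~\eqref{eq:main} as small as we like, uniformly in $n$. In particular, for large $L$ every median of the distribution of $\hat\mu$ is within $Cn^{-\beta}$ of $\mu$. We pass to the sample median as in \citet{po23}.

\begin{corollary}\label{cor:median}
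Let $L\ge16C_0$, with $C_0$ from~\eqref{eq:main}, and let $\hat\mu^{(k)}$ be the median of $2k-1$ independent copies of $\hat\mu$. For $f\in\cf_r(A)$,
$$\Pr\bigl(|\hat\mu^{(k)}-\mu|>Cn^{-\beta}\bigr)\le2^{-k}.$$
If $k\ge2\log_2(n)$, then $\e((\hat\mu^{(k)}-\mu)^2)\le Cn^{-2\beta}$.
\end{corollary}
\begin{proof}
Choose $\lambda$ so that the right side of~\eqref{eq:main} is at most $1/8$. The median has error above $\lambda n^{-\beta}$ only if at least $k$ copies do, and this has probability at most $\binom{2k-1}k8^{-k}\le2^{-k}$. The error never exceeds $4A$, so its mean square is at most $\lambda^2n^{-2\beta}+16A^22^{-k}$. The last claim follows because $\beta<1$.
\end{proof}

\begin{remark}
With $N=(2k-1)n$ evaluations in total, the RMSE is $O((N/\log N)^{-\beta})$. By Theorem~\ref{thm:barrier}, this improves on every linear rule by a power of $N$.
\end{remark}

Knowledge of $A$ can be dispensed with at a small cost.

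\begin{corollary}\label{cor:anyA}
There is a sequence $L(n)$, depending only on $s$ and $r$, for which $\Pr(|\hat\mu-\mu|>n^{-\beta}\log n)\to0$ for every $f\in\bigcup_A\cf_r(A)$.
\end{corollary}
\begin{proof}
Let $L(n)\to\infty$ so slowly that, for large $n$, the constant $C(s,r,A,L(n))$ in~\eqref{eq:main} is at most $\log n$ for all integers $A\le L(n)$. Take $\lambda=\log n$.
\end{proof}

For $s\ge3$, Theorem~\ref{thm:notangent} gives a better bound for lines than for hyperplanes. With lines, however, the expected number of bad patches grows like $\theta^{-(s-2)}$, and the argument for Lemma~\ref{lem:kakeya} fails. We can still use lines if we take a separate median in each patch.

Take $q=s-1$ and let $\Xi_Q$ be $WT_Q$ times the first $s-1$ rows of a uniformly random orthogonal matrix. Then~\eqref{eq:xi} holds. Let $\tilde\mu^{(k)}$ be the sum over all patches $Q$ of the median of $2k-1$ independent copies of $\hat\mu_{\{Q\}}$. This nonadaptive estimate uses $(2k-1)\theta^{-s}n$ values of $f$. Put
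\begin{equation}\label{eq:betastar}
\beta^*=\frac a{a+s-1}=1-\frac{s-1}{2(r+s-1)}.
\end{equation}

\begin{theorem}\label{thm:local}
Let $W=n^{2/(a+s-1)}$ and let $L$ be large enough in terms of $s$, $r$ and $A$. Then for all $n,k\ge1$ and $f\in\cf_r(A)$,
$$\Pr\bigl(|\tilde\mu^{(k)}-\mu|>Cn^{-\beta^*}\bigr)\le\theta^{-s}2^{-k}.$$
\end{theorem}
\begin{proof}
The direction $v$ of the lines is uniform, and a cut patch is bad when $|v\cdot\nu_Q|\le D\theta$. For large $L$ this has probability at most $1/16$. Also $W^{s-1}\le n$ and $W^{-a}=W^{s-1}/n^2=n^{-2\beta^*}$. By Theorem~\ref{thm:notangent}, $\hat\mu_{\{Q\}}$ is within $Cn^{-\beta^*}$ of $\mu_Q$ with probability at least $7/8$. As in Corollary~\ref{cor:median}, the median for $Q$ has this accuracy with probability at least $1-2^{-k}$. Now sum over the $\theta^{-s}$ patches.
\end{proof}

The exponent $\beta^*$ is known from the estimation of areas in image analysis \citep{kt}. The usual argument with random bumps, which goes back to \citet{bakh}, shows that it cannot be improved.

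\begin{theorem}\label{thm:lower}
There are $A_0$ and $c>0$, depending only on $s$ and $r$, with the following property. If $A\ge A_0$ and $\tilde\mu$ is any randomized nonadaptive algorithm, linear or not, that uses $N$ values of $f$, then
$$\sup_{f\in\cf_r(A)}\Pr\bigl(|\tilde\mu-\mu|\ge cN^{-\beta^*}\bigr)\ge\frac14.$$
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

At any fixed confidence level above $3/4$, Theorem~\ref{thm:local} therefore has the optimal order in every dimension. For $s=2$ we have $\beta=\beta^*$, so the single unbiased average in Theorem~\ref{thm:main} already has the optimal order. Table~\ref{tab:rates} lists some exponents.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
&Linear RMSE&\multicolumn{2}{c}{One average, $\beta$}&\multicolumn{2}{c}{Local medians, $\beta^*$}\\
$s$&any $r$&$r=2$&$r\to\infty$&$r=2$&$r\to\infty$\\
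\hline
2&$3/4$&$5/6$&$1$&$5/6$&$1$\\
3&$2/3$&$9/13$&$3/4$&$3/4$&$1$\\
4&$5/8$&$7/11$&$2/3$&$7/10$&$1$\\
\hline
\end{tabular}
\caption{\label{tab:rates}Exponents from Theorems~\ref{thm:barrier}, \ref{thm:main} and~\ref{thm:local}.}
\end{table}

\section{Convergence rate with edges and corners}\label{sec:corners}

Regions of integration are often defined by several inequalities. A polynomial gain survives in that case. Consider
\begin{equation}\label{eq:corners}
f=\sum_{I\subseteq\{1,\dots,M\}}g_I\prod_{i\in I}\one\{\phi_i>0\},
\end{equation}
where $g_I,\phi_i\in C^2([0,1]^s)$ have derivatives of orders $0$ to $2$ bounded by $A$, and each $\phi_i$ satisfies~\eqref{eq:regular}. The surfaces may cross or touch each other in any way.

\begin{theorem}\label{thm:corners}
For integrands of the form~\eqref{eq:corners}, Theorems~\ref{thm:notangent}, \ref{thm:main} and~\ref{thm:local} and Corollary~\ref{cor:median} hold with $a=s+2$ and with constants that also depend on $M$. The exponents are then
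$$\beta=\frac{s(s+2)}{2(s^2+s-1)}>\frac12+\frac1{2s}\quad\text{and}\quad\beta^*=\frac{s+2}{2s+1}.$$
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:corners}.
\end{proof}

In the plane the rate is $n^{-4/5}$. We do not claim that these exponents are optimal.

\section{Discrepancy of almost every ball}\label{sec:balls}

For balls, a single set of lines works in every dimension. A line through $x$ with direction $v$ is tangent at $x$ to a sphere with center $z$ exactly when $z$ lies in the hyperplane $x+v^\perp$. We therefore need to choose directions for which these hyperplanes miss most centers. The following theorem of \citet{falconer} provides them; see also \citet[Chapter 11]{mattila}.

\begin{theorem}[Falconer]\label{thm:falconer}
For $s\ge2$ there is a set $\mathcal N\subset\real^s$ of Lebesgue measure zero such that every $x\in\real^s$ lies on a hyperplane $V_x$ with $V_x\setminus\{x\}\subset\mathcal N$.
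\end{theorem}

We also use the Gevrey class of order $\alpha>1$, defined by $|\partial^\kappa g|\le C^{|\kappa|+1}(\kappa!)^\alpha$ for all multi-indices $\kappa$, where $|\kappa|$ is the order of $\kappa$. This class contains partitions of unity. It is preserved, with uniform constants, by products and by composition with analytic maps. A member with compact support has $|\hat g(\xi)|\le C\exp(-|\xi|^{1/\alpha}/C)$. These facts are in \citet[Chapter 1]{rodino}.

\begin{theorem}\label{thm:balls}
For $s\ge2$ and $\epsilon>0$ there are a sequence $x_0,x_1,\ldots\in[0,1)^s$ and a set $E$ of measure zero such that, for every open ball $\Omega\subset[0,1]^s$ whose center is not in $E$,
$$\sum_{i=0}^{n-1}\one\{x_i\in\Omega\}-n\vol(\Omega)=O\bigl(\log(n)^{s+\epsilon}\bigr).$$
The implied constant depends on $\Omega$.
\end{theorem}
\begin{proof}
Choose $\alpha>1$ with $\kappa_0=1+\alpha^2(s-1)<s+\epsilon$. Let $\omega\ge0$ be a compactly supported Gevrey function whose integer translates sum to $1$. For integers $t\ge2$, choose an open set $O_t\supset\mathcal N$ of measure below $2^{-t}$. Call a ball \emph{$t$-admissible} if its center is outside $O_t$ and its radius is in $[1/t,1/2]$. Below, $C_t$ depends only on $t$ and on these choices. We first approximate $\omega$ by a measure on few segments that is accurate for all $t$-admissible balls.

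The set $K_t=\{z\notin O_t\mid\dist(z,\supp\omega)\le2\}$ is compact. For $x\in\supp\omega$ let $v_x$ be a unit normal to $V_x$. By Theorem~\ref{thm:falconer} and compactness, there is $0<\delta_x\le1/(4t)$ with
\begin{equation}\label{eq:nikodym}
|(x-z)\cdot v_x|\ge4\delta_x\quad\text{whenever }z\in K_t\text{ and }|x-z|\ge\frac1{2t}.
\end{equation}
Cover $\supp\omega$ by finitely many open balls $B_x$ with centers $x$ and radii $\delta_x$. Write $\omega=\sum_x\omega_x$ with Gevrey functions $\omega_x\ge0$ supported in $B_x$.

Fix one of these $x$, and write $v=v_x$ and $\delta=\delta_x$. Let $\Omega$ be a $t$-admissible ball that meets $B_x$, with center $z\in K_t$ and radius $\rho$. Any chord of $\Omega$ in direction $v$ that meets $B_x$ has half-length $h>\delta/2$. Otherwise an endpoint $y$ of the chord would have $|y-x|\le2\delta$, $|y-z|=\rho$ and $|(y-z)\cdot v|=h$. That gives $|x-z|\ge1/(2t)$ and $|(x-z)\cdot v|<3\delta$, contradicting~\eqref{eq:nikodym}.

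For $y\in v^\perp$ let $P(y)=\int(\omega_x\one_\Omega)(y+\tau v)\rd\tau$ and $X(y,\tau)=\int_{-\infty}^\tau\omega_x(y+\tau'v)\rd\tau'$. Where the line meets $\Omega$,
$$P(y)=X(y,z\cdot v+h(y))-X(y,z\cdot v-h(y)),\qquad h(y)=\sqrt{\rho^2-|y-z'|^2},$$
with $z'$ the projection of $z$ on $v^\perp$. We have just shown that $P(y)=0$ unless $h(y)>\delta/2$. On $\{h>\delta/4\}$ the function $h$ is analytic, with bounds uniform in $z$ and $\rho$. Thus $P$ is a compactly supported Gevrey function, uniformly in $\Omega$. By Poisson summation over a cubic grid of spacing $1/W$ in $v^\perp$,
$$\Bigl|W^{1-s}\sum_yP(y)-\int_\Omega\omega_x\Bigr|\le C_t\exp(-W^{1/\alpha}/C_t).$$
The same bound holds with $\Omega$ replaced by $\real^s$.

Now sum over $x$ and normalize the total mass. For $W\ge C_t$ this gives a probability measure $\sigma$, with a density on at most $C_tW^{s-1}$ segments in the balls $B_x$, such that
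$$\Bigl|\sigma(\Omega)-\int_\Omega\omega\Bigr|\le C_t\exp(-W^{1/\alpha}/C_t)$$
for every $t$-admissible $\Omega$. Construct $\gamma$ from $\sigma$ as in Section~\ref{sec:notation}. By convexity, $\gamma^{-1}(\Omega)$ is a union of at most $C_tW^{s-1}$ intervals. The first $N$ points $t_i$ of the van der Corput sequence miscount any interval by $O(\log(N+1))$. Therefore
\begin{equation}\label{eq:block}
\Bigl|\sum_{i<N}\one\{\gamma(t_i)\in\Omega\}-N\int_\Omega\omega\Bigr|\le C_tW^{s-1}\log(N+1)+C_tNe^{-W^{1/\alpha}/C_t}.
\end{equation}

Choose $t(j)\to\infty$ so slowly that $C_{t(j)}\le j$ for large $j$. Form a sequence $y_0,y_1,\dots$ from consecutive blocks. Block $j$ has the first $2^{2^j}$ points $\gamma(t_i)$, for $t=t(j)$ and $W=2^{j\alpha^2}$. Finitely many initial blocks may be filled arbitrarily from $\supp\omega$. For large $j$ and $N\le2^{2^j}$, the right side of~\eqref{eq:block} is $O(j2^{j\kappa_0})$.

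By the Borel--Cantelli lemma, $E_0=\limsup_tO_t$ has measure zero. A ball $\Omega$ of radius at most $1/2$ with center outside $E_0$ is $t(j)$-admissible for all large $j$. If $y_{n-1}$ is in block $j\ge2$, then $2^j\le2\log_2(n)$. Summing over blocks gives
$$\sum_{i<n}\one\{y_i\in\Omega\}-n\int_\Omega\omega=O(j2^{j\kappa_0})=O\bigl(\log(n)^{s+\epsilon}\bigr).$$
Finally let $x_i=y_i\bmod1$ and $E=E_0+\ints^s$. The $y_i$ lie in a bounded set, so the theorem follows by summing the last bound over finitely many integer translates of $\Omega$.
\end{proof}

\begin{remark}
For each $n$, Beck's theorem supplies a ball on the torus with counting error of order at least $n^{1/2-1/(2s)}$. For our sequence the exceptional balls form a set whose measure tends to zero slowly, while the errors on that set are large.
\end{remark}

\appendix
\section{Proof of Theorem~\ref{thm:notangent}}\label{app:notangent}

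We bound separately the error from replacing the densities by combs and the error from sampling the combs. For the first we use Parseval's identity as in \citet{kendall}, and average over the random frequencies as in \citet{kn}.

Because $\hat\chi_Q$ decays faster than any power, \eqref{eq:xi} and~\eqref{eq:coef} give $|\Pi_Q\chi_Q-m_Q|\le C/W$. Hence there is a constant $W_0$ such that
\begin{equation}\label{eq:mass}
\Pi_Q\chi_Q\ge m_Q/2\quad\text{for all $Q$ when }W\ge W_0.
\end{equation}
The error never exceeds $4A$, so the theorem is trivial for $W<W_0$. We assume $W\ge W_0$ from here on.

Let $\Delta_Q=\chi_Q(F-\mu_Q/m_Q)$. For a cut patch let $\Gamma_Q=\{\xi\ne0\mid\dist(\nu_Q,\real\xi)>D\theta\}$, and for an uncut patch let $\Gamma_Q=\real^s$.

\begin{lemma}\label{lem:fourier}
For $R\ge1$,
$$\int_{\xi\in\Gamma_Q,\ |\xi|\ge R}|\xi|^{-1}|\hat\Delta_Q(\xi)|^2\rd\xi\le CR^{-2r}.$$
\end{lemma}
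\begin{proof}
Call $v\in\sph$ transversal if $Q$ is uncut or $v\cdot\nu_Q\ge D\theta/2$. For such $v$ and $y\in v^\perp$, put $P(y)=\int\Delta_Q(y+tv)\rd t$.

If $Q$ is cut, then by~\eqref{eq:transversal} the equation $\Phi_Q(y+tv)=0$ has a unique root $t=\tau(y)$. By the implicit function theorem $\tau\in C^r$, with derivatives of orders $1$ to $r$ bounded by $C$. Moreover
$$P(y)=\int\bigl(\chi_Q(G_0-\mu_Q/m_Q)\bigr)(y+tv)\rd t+\int_{\tau(y)}^\infty(\chi_QG_1)(y+tv)\rd t.$$
Thus $P$ has bounded support and $C^r$ norm at most $C$. This also holds if $Q$ is uncut, since then $\Delta_Q\in C^r$. The Fourier transform of $P$ is the restriction of $\hat\Delta_Q$ to $v^\perp$. By Plancherel's theorem,
\begin{equation}\label{eq:slice}
\int_{\xi\in v^\perp,\ |\xi|\ge R}|\hat\Delta_Q(\xi)|^2\rd\xi\le CR^{-2r}.
\end{equation}

We integrate~\eqref{eq:slice} over transversal $v$. For measurable $g\ge0$, polar coordinates and the symmetry of the uniform measure on orthonormal pairs give
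$$\int_\sph\int_{v^\perp}g(v,\xi)\rd\xi\rd v=\int_{\real^s}|\xi|^{-1}\int_{\sph\cap\xi^\perp}g(v,\xi)\rd v\rd\xi,$$
with counting measure on $\sph\cap\xi^\perp$ when $s=2$. If $Q$ is cut and $\xi\in\Gamma_Q$, then the projection of $\nu_Q$ on $\xi^\perp$ has length above $D\theta$. Every $v\in\sph\cap\xi^\perp$ within angle $\pi/3$ of that projection is transversal. So for each $\xi\in\Gamma_Q$ a fixed positive fraction of $\sph\cap\xi^\perp$ is transversal, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:strat}
On the event $H$, the conditional variance of $\hat\mu_\cq$ given the combs is at most $Cn^{-1}(W^q/n)^{1/d}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:xi} there are at most $CW^q$ cubes in the definition of $Z$. By~\eqref{eq:sigma} and~\eqref{eq:mass}, the density $w$ is at most $CW^{-q}$. Take one cube, belonging to the patch $Q$. Since $\chi_Q$ vanishes off $Q^*$, we may replace $F$ on this cube by $F_Q=G_0+G_1\one\{\Phi_Q>0\}$.

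Let $o_\ell$ be the sum of the oscillations of $F_Q$ over the $2^{\ell d}$ closed dyadic subcubes of generation $\ell$. A subcube without a zero of $\Phi_Q$ contributes at most $C2^{-\ell}$. The other subcubes lie in $\{|\Phi_Q|\le C2^{-\ell}\}$. If $Q$ is cut but not bad, then~\eqref{eq:transversal} holds for some $v$ parallel to the flat, so this set has $d$-dimensional volume at most $C2^{-\ell}$ within the cube. Therefore
$$o_\ell\le C2^{\ell(d-1)}.$$

Let $K=\lfloor d^{-1}\log_2(n/W^q)\rfloor\ge0$, and suppose first that $d\ge2$. Let $h_\ell$ be the step function on the parameter interval whose $2^{\ell d}$ values are those of $F_Q$ at the centers of the subcubes. The total variation of $h_{\ell+1}-h_\ell$ is at most $2^{d+1}o_\ell$, so that of $h_K$ is at most $C2^{K(d-1)}$. The squared $L^2$ distance from $h_K$ to $F_Q\circ Z$ is at most $C2^{-Kd}o_K\le C2^{-K}$. If $d=1$, then $F_Q$ has at most one jump on the segment, and both bounds hold with $F_Q\circ Z$ itself in place of $h_K$.

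We now join the parameter intervals and compose with the quantile function of $w$. That function is monotone, so it does not increase total variation. We obtain $F\circ\gamma=h+h'$ almost everywhere, where $|h|\le C$, the total variation of $h$ is at most $CW^q2^{K(d-1)}$, and $\int_0^1(h')^2\le C2^{-K}$.

The stratified average of $h$ has variance at most $n^{-2}$ times the sum of its squared oscillations over the strata. This is at most $Cn^{-2}W^q2^{K(d-1)}\le C2^{-K}/n$. The stratified average of $h'$ has variance at most $n^{-1}\int_0^1(h')^2\le C2^{-K}/n$. Finally $2^{-K}\le2(W^q/n)^{1/d}$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:notangent}}

Given the combs, the conditional mean of $\hat\mu_\cq-\sum_{Q\in\cq}\mu_Q$ is $\sum_{Q\in\cq}e_Q$, where
$$e_Q=m_Q\int F\rd\sigma_Q-\mu_Q=m_Q\frac{\Pi_Q\Delta_Q(U_Q)}{\Pi_Q\chi_Q(U_Q)}.$$
Given the matrices, $U_Q$ has density $\Pi_Q\chi_Q/m_Q$. Using~\eqref{eq:mass}, \eqref{eq:coef} and $\hat\Delta_Q(0)=0$,
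$$\e(e_Q^2\mid\Xi_Q)=\int_{[0,1)^q}\frac{m_Q(\Pi_Q\Delta_Q)^2}{\Pi_Q\chi_Q}\rd u\le2\sum_{j\in\ints^q\setminus\{0\}}|\hat\Delta_Q(\Xi_Q^\tran j)|^2.$$
If $Q$ is not bad, then $\Xi_Q^\tran j\in\Gamma_Q$ for all $j\ne0$. By~\eqref{eq:xi} and Lemma~\ref{lem:fourier},
\begin{align*}
\e\bigl(e_Q^2\one\{Q\text{ is not bad}\}\bigr)
&\le C\sum_{j\ne0}(W|j|)^{-s}\int_{\xi\in\Gamma_Q,\ W|j|\le|\xi|\le C_0W|j|}|\hat\Delta_Q(\xi)|^2\rd\xi\\
&\le C\sum_{j\ne0}(W|j|)^{1-s-2r}\le CW^{-a},
\end{align*}
where the sum converges because $a>q$. There are at most $\theta^{-s}\le C$ patches, so $\e((\sum_Qe_Q)^2\one\{H\})\le CW^{-a}$. Adding the conditional variance from Lemma~\ref{lem:strat} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:kakeya}}\label{app:kakeya}

We compare the bad patches to the survivors of a critical percolation on a tree. \citet{bk} use this comparison for Kakeya sets, together with a bound of \citet{lyons}. We prove the version that we need directly.

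For a cut patch, let $I_Q$ be the set of $u\in[0,1)^{s-1}$ with $\dist(\nu_Q,\real(u,1))\le D\theta$. For an uncut patch let $I_Q=\varnothing$. Then $Q$ is bad exactly when $u_Q\in I_Q$. For a cube $R$ of level $\ell$, let $I_R=\bigcup_{Q\subset R}I_Q$. These sets are not random.

On $\{\Phi=0\}$ the unit normal is a Lipschitz function of position, by Lemma~\ref{lem:change}. Hence the normals $\nu_Q$ for $Q\subset R$ are within $C_0L^{-\ell}$ of each other. The sine of the angle between $(u,1)$ and $(u',1)$ is at least $|u-u'|/s$. It follows that $I_R$ has diameter at most $C_0L^{-\ell}$.

Next, $\vol\{y\in[0,1]^s\mid|\Phi(y)|\le t\}\le C_0t$ for $t>0$. To see this we may assume $t\le1/(2B)$. Split the cube into $C_0$ subcubes so small that, on each one meeting this set, some partial derivative of $\Phi$ has modulus at least $1/(4B\sqrt s)$. Then integrate first in that coordinate. If $I_R\ne\varnothing$ then $|\Phi|\le C_0L^{-\ell}$ on $R$. So at most $C_0L^{\ell(s-1)}$ cubes of level $\ell$ have $I_R\ne\varnothing$.

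Divide the slope space $[0,1)^{s-1}$ into cubes of side $L^{-\ell}$ as well. A \emph{node} of level $\ell$ is a pair $(R,S)$, consisting of a position cube and a slope cube of level $\ell$, with $S\cap I_R\ne\varnothing$. Its children are the nodes $(R',S')$ of level $\ell+1$ with $R'\subset R$ and $S'\subset S$. Put $p=L^{-(s-1)}$. We have shown that there are constants $\kappa$ and $K$, not depending on $L$, such that each $R$ belongs to at most $\kappa$ nodes and there are at most $Kp^{-\ell}$ nodes of level $\ell$. We may assume $L\ge2\kappa$, since otherwise the lemma is trivial. Then $2\kappa p\le1$.

All $u_Q$ with $Q\subset R$ lie in one slope cube $S(R)$ of the same level as $R$. Let $\pi(R,S)$ be the conditional probability that $R$ contains a bad patch, given $S(R)=S$. It vanishes unless $(R,S)$ is a node. Given $S(R)=S$, the subcubes $R'$ of the next level use independent digits, and each $S(R')$ is uniform on the $1/p$ subcubes of $S$. Therefore, for levels $\ell<L$,
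$$1-\pi(R,S)=\prod_{R'}\Bigl(1-p\sum_{S'}\pi(R',S')\Bigr),$$
and each inner sum has at most $\kappa$ nonzero terms.

The function $g(x)=-\log(1-x)$ is convex with $g(0)=0$. Because $2\kappa p\le1$,
$$g\Bigl(p\sum_{S'}\pi(R',S')\Bigr)\le2p\sum_{S'}g\bigl(\pi(R',S')/2\bigr).$$
Write $z=g(\pi)\in[0,\infty]$. Then
$$2g(\pi/2)=-2\log\frac{1+e^{-z}}2\le\frac{4z}{4+z}=:h(z),$$
where $h(\infty)=4$. Indeed both sides vanish at $z=0$, and their derivatives satisfy $2/(1+e^z)\le(1+z/4)^{-2}$. We conclude that $z(R,S)\le p\sum h(z(R',S'))$, summed over the children of $(R,S)$.

Let $z_\ell$ be $p^\ell$ times the sum of $z$ over the nodes of level $\ell$. The function $h$ is concave with $h(0)=0$, and the weights $p^{\ell+1}/K$ on the nodes of level $\ell+1$ sum to at most one. Jensen's inequality gives $z_\ell\le Kh(z_{\ell+1}/K)$. With the conventions $1/0=\infty$ and $1/\infty=0$, this says
$$\frac1{z_\ell}\ge\frac1{z_{\ell+1}}+\frac1{4K}.$$
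Hence $z_0\le4K/L$. The probability that some patch is bad is at most $z_0$, because $\pi\le g(\pi)$. \qed

\section{Proofs of Theorems~\ref{thm:barrier} and~\ref{thm:lower}}\label{app:lower}

Both arguments are standard. We include them to check that the integrands they use lie in $\cf_r(A)$. Constants here depend only on $s$ and $r$.

\subsubsection*{Proof of Theorem~\ref{thm:barrier}}

Fix a smooth $g$ that is supported in $[1/3,2/3]^s$ and equals $1$ on $[0.4,0.6]^s$. Consider $f=g\one\{\rho^2-|x-z|^2>0\}$ for $1/20\le\rho\le1/10$. If the ball misses the support of $g$, then $f=0$. Otherwise the ball stays a fixed distance from the boundary of the cube, and $f\in\cf_r(A_0)$ for a suitable $A_0$.

For fixed nodes and weights, let $\eta$ be the signed measure $g\cdot(\sum_iw_i\delta_{x_i}-\mathrm dx)$. The error for $f$ is the $\eta$-measure of the ball. Let $B_\rho$ be the ball of radius $\rho$ about the origin. The asymptotic formula for the Bessel function $J_{s/2}$, together with continuity for bounded $\xi$, gives
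$$\int_{1/20}^{1/10}|\hat\one_{B_\rho}(\xi)|^2\rd\rho\ge c(1+|\xi|^2)^{-(s+1)/2}.$$
By Plancherel's theorem, the integral of the squared error over $z$ and $\rho$ is at least $c\|\eta\|^2_{H^{-(s+1)/2}}$, where $H^t$ is the usual Sobolev space.

Split $[0.4,0.6]^s$ into $K^s$ equal cubes, for $K=\lceil(2n)^{1/s}\rceil$. At least half have no node in their interior. Let $h$ be the sum of scaled copies of one smooth nonnegative bump, placed in those cubes. Then $|\int h\rd\eta|\ge c$. Also $\|h\|_{H^t}\le CK^t$ for integers $0\le t\le s$, and hence for $t=(s+1)/2$ by interpolation. By duality $\|\eta\|^2_{H^{-(s+1)/2}}\ge cK^{-s-1}\ge cn^{-1-1/s}$. Only centers $z\in[0,1]^s$ contribute to the integral, so taking expectations proves the theorem. \qed

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

Let $K=\lceil(16N)^{1/(r+s-1)}\rceil$. Fix a nonzero smooth $h$ supported in $(0,1)^{s-1}$ with $0\le h\le1/4$. Write $x=(x',x_s)$ and take $f=\one\{\phi>0\}$ with
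$$\phi(x)=\frac14+iK^{-r}+K^{-r}\sum_{j\in\{0,\dots,K-1\}^{s-1}}b_jh(Kx'-j)-x_s.$$
Here $i$ is uniform on the integers in $[0,K^r/4)$ and the $b_j$ are independent fair bits. We have $|\partial_s\phi|=1$, and $|\phi|\ge1/4$ when $x_s\in\{0,1\}$. Hence $f\in\cf_r(A_0)$ for a suitable $A_0$.

Given $i$, the bit $b_j$ affects $f$ only on a region of volume $cK^{-(r+s-1)}$. As $i$ and $j$ vary these regions are disjoint, and there are at least $K^{r+s-1}/4\ge4N$ of them. Fix the internal randomness of the algorithm, and with it the nodes. At most a quarter of the regions contain a node. By Markov's inequality, with probability at least $1/2$ over $i$ there are $K'\ge K^{s-1}/2$ bits that affect no observed value.

Condition on such an $i$ and on all the other bits. Then $\tilde\mu$ is fixed, while $\mu$ is a constant plus $cK^{-(r+s-1)}$ times a $\mathrm{Bin}(K',1/2)$ variable. Each atom of that variable has mass at most $\min(1/2,1/\sqrt{K'})$. So an open interval of length $\sqrt{K'}/4$ has mass at most $1/2$. With overall probability at least $1/4$, the error is therefore at least $cK^{-(r+s-1)+(s-1)/2}\ge cN^{-\beta^*}$. By Fubini's theorem this holds for some fixed $f$. \qed

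\section{Proof of Theorem~\ref{thm:corners}}\label{app:corners}

Apply Lemma~\ref{lem:change} and the flattening of Section~\ref{sec:bottleneck} to each $\phi_i$, with $r=2$. This gives functions $\Phi_{Q,i}$, and normals $\nu_{Q,i}$ for the surfaces that cut $Q$.

There is $c_1=c_1(s,M)\in(0,1/2]$ such that, for any $M$ vectors $w_i\in\real^{s-1}$, at least half of the unit vectors $v\in\real^{s-1}$ satisfy $|v\cdot w_i|\ge c_1|w_i|$ for all $i$. Put $D'=D/(2c_1)\ge D$. Call a patch bad if it is bad for some surface, with $D'$ in place of $D$. Let $\Gamma_Q$ be the intersection of the corresponding sets of frequencies.

Lemma~\ref{lem:kakeya} and the bound on bad patches in Theorem~\ref{thm:local} then follow from a union bound over the surfaces. In Lemma~\ref{lem:strat} we count the subcubes meeting each surface separately, and the proof is otherwise the same. All errors are bounded by $2^{M+1}A$. It remains to prove Lemma~\ref{lem:fourier} with $R^{-3}$ in place of $R^{-2r}$, for the remaining steps then give $a=s+2$.

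Call $v$ transversal if $|v\cdot\nu_{Q,i}|\ge D\theta/2$ for every surface that cuts $Q$. By the choice of $c_1$, at least half of $\sph\cap\xi^\perp$ is transversal for each $\xi\in\Gamma_Q$. So it is enough to prove~\eqref{eq:slice}, with right side $CR^{-3}$, for transversal $v$.

By~\eqref{eq:transversal} applied to $v$ or $-v$, each cutting surface restricts the line $y+\real v$ to a half-line whose endpoint is a $C^2$ function of $y$. The other surfaces give constant factors. Each nonzero term of $P$ therefore has the form
$$X\bigl(y,\max(\tau_-(y),\tau_+(y))\bigr)-X\bigl(y,\tau_-(y)\bigr).$$
Here $X\in C^2$ is an antiderivative in direction $v$, while $\tau_-$ is a maximum and $\tau_+$ is a minimum of at most $M+1$ functions in $C^2$. Large constants stand in for absent endpoints.

On a bounded convex set, a $C^2$ function is a difference of two Lipschitz convex functions. This property is preserved by maxima and minima, with controlled Lipschitz constants. The gradient of a Lipschitz convex function on such a set is bounded and has bounded variation. It follows that the compactly supported function $P$ is Lipschitz, and that $\nabla P$ has supremum and total variation at most $C$. For $z\in v^\perp$, then,
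$$\|\nabla P(\cdot+z)-\nabla P\|_2^2\le C\|\nabla P(\cdot+z)-\nabla P\|_1\le C|z|.$$
Averaging over $|z|\le1/R$ and applying Plancherel's theorem gives
$$\int_{|\xi|\ge R}|\xi|^2|\hat P(\xi)|^2\rd\xi\le C/R.$$
This implies the required bound $CR^{-3}$. \qed

\end{document}
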